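# THE PRESSURE IN OPTIMAL CONTROL PROBLEMS FOR THE EVOLUTIONARY STOKES EQUATIONS WITH ROUGH INITIAL DATA ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric error estimates for Stokes velocity tracking with rough initial data have been proved under the hypothesis that the pressure is square integrable in space and time. We determine the data for which this hypothesis is true, on every bounded convex domain in two or three dimensions. For square integrable forces and controls, the pressure is an explicit boundary layer term plus a square integrable remainder. This gives a necessary and sufficient condition on the initial velocity. For data in $\mathbf H^s$, $s>1/2$, the condition says that the slip velocity has zero surface divergence. For generic finite energy data it fails, and the pressure is not even $L^{4/3}$ in time. The decomposition is false on nonconvex polygons. For square integrable forces, we also prove a symmetric estimate for discontinuous Galerkin schemes that is valid for all finite energy initial data.

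**Keywords:** Stokes Equations, Pressure Regularity, Rough Initial Data, Convex Domains, Velocity Tracking Problem, Discontinuous Time-Stepping Schemes.

**Mathematics Subject Classification:** 35Q30, 76D07, 65M60, 49J20.

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex domain with boundary $\Gamma$. The velocity tracking problem is to minimize

$$J(y,g)=\frac12\int_0^T\|y-y_d\|^2_{\mathbf L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{\mathbf L^2(\Omega)}dt,\qquad \alpha>0, \tag{1.1}$$

where the state $y$ and the control $g$ are related by

$$y_t-\nu\Delta y+\nabla p=f+g,\qquad \operatorname{div}y=0,\qquad y|_\Gamma=0,\qquad y(0)=y_0. \tag{1.2}$$

Chrysafinos and Karatzas [3] prove symmetric (Céa type) error estimates for this problem with rough initial data,
$$y_0\in\mathbf W(\Omega)=\{v\in\mathbf L^2(\Omega):\operatorname{div}v=0,\ v\cdot\mathbf n=0\}.$$
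They assume that

$$p\in L^2[0,T;L^2_0(\Omega)], \tag{H}$$

and remark that (H) is not known for such data. Our question is: *which rough initial data satisfy* (H)?

Let $\rho(x)=\operatorname{dist}(x,\Gamma)$. For $v\in\mathbf L^2(\Omega)$, let $\mathcal Nv$ be the mean-free potential in the Helmholtz decomposition, so that $v-\nabla\mathcal Nv\in\mathbf W(\Omega)$. Define

$$p_0(t)=-\mathcal N\big(K(t)y_0\big),\qquad K(t)=\frac{\rho}{\sqrt{4\pi\nu t^3}}\,e^{-\rho^2/4\nu t}. \tag{1.3}$$

The main result (Theorem 4.4) is that $p-p_0\in L^2[0,T;L_0^2(\Omega)]$ for all $y_0\in\mathbf W(\Omega)$ and $f,g\in L^2[0,T;\mathbf L^2(\Omega)]$. For such forces, (H) therefore holds if and only if

$$\int_0^1\big\|\mathcal N\big(\rho\,e^{-\rho^2/s^2}y_0\big)\big\|^2_{L^2(\Omega)}\frac{ds}{s^5}<\infty. \tag{1.4}$$

This condition involves no evolution equation, and it does not depend on the control, the force or the viscosity. No smoothness of $\Gamma$ is needed. For the same class of forces we obtain the following consequences.

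1. The condition $\int_\Omega|y_0|^2/\rho\,dx<\infty$ implies (H).
2. If $y_0\in\mathbf H^s(\Omega)\cap\mathbf W(\Omega)$ with $s>1/2$, then (H) holds exactly when the trace of $y_0$ has zero surface divergence. On a convex polygon, the only $\mathbf H^1$ data satisfying (H) are those that vanish on $\Gamma$.
3. The pressure always belongs to $L^q[0,T;L_0^2(\Omega)]$ for $q<4/3$. For a residual set of initial data this fails at $q=4/3$.
4. A symmetric error estimate holds for *every* $y_0\in\mathbf W(\Omega)$, without (H), once the pressure term carries the weight $\min(1,t/h^2)^{1/4}$. Here $h$ is the size of a quasi-uniform mesh.

Theorem 4.3 gives the decomposition, through its Laplace transform, for the larger class $f\in L^2[0,T;\mathbf H^{-1}(\Omega)]$ used in [3]. Proposition 4.8 shows that convexity cannot simply be dropped.

The key step is to test the resolvent equation with $(1-e^{-\sqrt\lambda\rho})\nabla\psi$, where $\psi$ solves a Neumann problem. The leading terms cancel, and a term containing the measure $-\Delta\rho$ remains. In three dimensions this measure is singular along sheets issuing from the edges. We control it by an inequality for tangential derivatives along the edges of a convex polyhedron, with a constant independent of the polyhedron.

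### 1.1. Related results.

Maximal regularity gives integrable pressures for initial data in the corresponding trace spaces; see [20], and [2, Theorem 2.4] for nonsmooth domains. For (H) this requires $y_0\in\mathbf H^1_0(\Omega)$, which is also the assumption in the best approximation results of [14]. The difficulties caused by forces of negative order are studied in [12, 19]. Heywood and Walsh [10] show that the pressure can be discontinuous at $t=0$ even when the Dirichlet norm of the velocity is continuous.

The closest analytic work is that of Noll and Saal [17] and Tolksdorf [23]. They show that the $L^2$ norm of the resolvent pressure decays like $|\lambda|^{-1/4}$, and [23] proves that this exponent is optimal on smooth domains. The exponents in item 3 are the time-dependent counterparts of that rate. These results bound the operator norm, whereas we identify the operator up to a remainder that is square integrable in time. In the half-space, an explicit pressure formula for rough data is available; see [15].

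The profile in (1.3) is the time derivative of the classical Rayleigh layer. Heat equation correctors are standard in the analysis of smooth incompatible data on smooth domains; see [7]. The resulting initial singularity of the pressure, driven by the surface divergence of the slip, appears in the boundary layer expansions of [13]. To our knowledge, a necessary and sufficient condition for (H) on a bounded domain has not been given before, even for smooth $\Gamma$.

The discrete analysis in Section 5 follows [3, 4, 11, 22]. Only its treatment of the pressure is new.

## 2. Background.

### 2.1. Notation.

We write $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_\Gamma$ for the norms of $L^2(\Omega)$, $H^s(\Omega)$ and $L^2(\Gamma)$. Pairings are bilinear, also for complex functions. The space $L_0^2(\Omega)$ consists of mean-free functions, and $\mathbf V(\Omega)=\mathbf W(\Omega)\cap\mathbf H_0^1(\Omega)$. We abbreviate $L^2[0,T;L^2(\Omega)]$ and its vector-valued version by $L^2L^2$. Constants may depend on $\Omega,\nu,T$.

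We choose the origin so that $\{|x|<r_0\}\subset\Omega\subset\{|x|<R_0\}$, and we put
$$\partial_\rho=\nabla\rho\cdot\nabla,\qquad \omega_\delta=(1+\rho/\delta)^{-1}\quad(\delta>0).$$
We use Hardy's inequality $\|v/\rho\|\le C\|\nabla v\|$ on $H_0^1(\Omega)$, and, for $v\in H^1(\Omega)$,

$$\|v\|_\Gamma^2\le C\|v\|\|v\|_1,\qquad \|\omega_\delta v\|\le C\big(\delta^{1/2}\|v\|_\Gamma+\delta\|v\|_1\big),\qquad \|\omega_\delta v\|\le C\delta^{1/2}\|v\|_1. \tag{2.1}$$

For the second inequality, flatten the boundary, write $v=v|_\Gamma+(v-v|_\Gamma)$, and use $\omega_\delta\le\delta/\rho$ together with the one-dimensional Hardy inequality. The third follows from the second for $\delta\le1$ and is trivial otherwise.

For $\xi\in L_0^2(\Omega)$, let $\psi_\xi\in L^2_0(\Omega)$ solve $\Delta\psi=\xi$, $\partial_{\mathbf n}\psi=0$, and put $w_\xi=\nabla\psi_\xi$. On a convex domain [8, Chapter 3],

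$$\|\nabla w_\xi\|\le\|\xi\|,\qquad \|\psi_\xi\|_2\le C\|\xi\|. \tag{2.2}$$

Green's formula gives

$$(\mathcal Nv,\xi)=-(v,w_\xi)\qquad\forall v\in\mathbf L^2(\Omega). \tag{2.3}$$

Let $\mathbf X=\{v\in\mathbf H^1(\Omega):v\cdot\mathbf n=0\}$. The Bogovskiĭ operator $\mathcal B:L_0^2(\Omega)\to\mathbf H_0^1(\Omega)$ satisfies (see [5])

$$\operatorname{div}\mathcal B\xi=\xi,\qquad\|\nabla\mathcal B\xi\|\le C\|\xi\|,\qquad\|\mathcal B\operatorname{div}v\|\le C\|v\|\quad\forall v\in\mathbf X. \tag{2.4}$$

### 2.2. The state equation and its pressure.

In the proofs we rescale time so that $\nu=1$, absorb $g$ into $f$, and extend $f$ by zero beyond $T$. For $y_0\in\mathbf W(\Omega)$ and $f\in L^2[0,T;\mathbf H^{-1}(\Omega)]$, there is a unique weak solution $y\in C([0,\infty);\mathbf W(\Omega))\cap L^2[0,\infty;\mathbf V(\Omega)]$. There is also a unique $P\in C([0,\infty);L_0^2(\Omega))$ with
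$$\nabla P(t)=y_0-y(t)+\int_0^t(\Delta y+f)\,ds;$$
see [21, Chapter III]. The pressure is the distribution $p=P_t$, and (H) refers to its restriction to $(0,T)$.

Hats denote Laplace transforms in time. With $u=\hat y(\lambda)$ and $\hat p=\lambda\hat P$, we have

$$(\hat p,\operatorname{div}z)=(\lambda u-y_0,z)+(\nabla u,\nabla z)-\langle\hat f,z\rangle\qquad\forall z\in\mathbf H_0^1(\Omega). \tag{2.5}$$

Equivalently, $u=(\lambda+A)^{-1}(y_0+\hat f)$. Here $A$ is the Stokes operator, which is positive and self-adjoint in $\mathbf W(\Omega)$, with $D(A^{1/2})=\mathbf V(\Omega)$.

## 3. Estimates for the distance function.

### 3.1. An inequality along edges.

The first lemma uses the divergence structure of Hessian minors, which is familiar from the theory of distributional determinants (see e.g. [1]).

**LEMMA 3.1.** *Let $\Omega'\subset\mathbb R^3$ be a bounded convex polyhedron. For an edge $e$, let $\mathbf t$ be its unit tangent and $\theta_e$ the angle between the normals of the two adjacent faces. Then*
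$$\sum_e\theta_e\int_e|\mathbf t\cdot\nabla\psi|^2d\ell\le\int_{\mathbb R^3}|\nabla^2\psi|^2dx\qquad\forall\psi\in C_c^\infty(\mathbb R^3).$$

*Proof.* Let $F$ be smooth, and denote derivatives by subscripts. Integrate by parts in $x_i$ and then in $x_b$. At each step all terms but one vanish by antisymmetry, so
$$\int\epsilon_{ijk}\epsilon_{abc}\,\psi_{ia}\psi_{jb}F_kF_c=-\int\epsilon_{ijk}\epsilon_{abc}\,\psi_a\psi_{jb}F_kF_{ic}=\int\epsilon_{ijk}\epsilon_{abc}\,\psi_a\psi_jF_{kb}F_{ic}.$$
That is,
$$\int\operatorname{cof}(\nabla^2\psi)\nabla F\cdot\nabla F=\int\operatorname{cof}(\nabla^2F)\nabla\psi\cdot\nabla\psi.$$

Take for $F$ a mollification of $\operatorname{dist}(\cdot,\Omega')$. Since $|\nabla F|\le1$, the left side is at most $\frac12\int|\nabla^2\psi|^2$. Since $F$ is convex, the integrand on the right is nonnegative.

Choose a compact segment inside each edge, and disjoint thin cylinders around these segments. In each cylinder $F$ depends only on the two transversal variables, so the integrand equals $\det(\nabla_\perp^2F)\,|\mathbf t\cdot\nabla\psi|^2$. As the mollification is removed, $\det\nabla^2_\perp F$ converges weakly to the Monge–Ampère measure of the distance to a planar sector [9, Chapter 1]. The subdifferential at the vertex is a sector of the unit disc with angle $\theta_e$, so this measure has an atom of mass $\theta_e/2$ there. Pass to the limit, and then let the segments exhaust the edges. ∎

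### 3.2. Polygons and polyhedra.

Let $\Omega$ be a convex polygon or polyhedron. Then $\rho=\min_i\ell_i$, where $\ell_i$ is the affine distance to the plane of the face $\Gamma_i$, and $\mathbf m_i=\nabla\ell_i$ is the inner unit normal. Put
$$D_i=\{x\in\Omega:\ell_i(x)<\ell_j(x)\ \ \forall j\ne i\}.$$
On an interface $\Sigma_{ij}=\partial D_i\cap\partial D_j$ of dimension $d-1$, the outer normal of $D_i$ is $\mathbf e=(\mathbf m_i-\mathbf m_j)/|\mathbf m_i-\mathbf m_j|$.

Let $\mathcal M$ be the measure equal to $|\mathbf m_i-\mathbf m_j|\,dS$ on each interface, so that $\mathcal M=-\Delta\rho$ in $\Omega$. The divergence theorem on the cells gives

$$\int\varphi\,d\mathcal M=\int_\Omega\partial_\rho\varphi\,dx+\int_\Gamma\varphi\,dS\qquad\forall\varphi\in W^{1,1}(\Omega). \tag{3.1}$$

**LEMMA 3.2.** *Let $w=w_\xi$ with $\xi$ real, and let $\delta>0$. With $C$ depending only on $r_0,R_0$,*

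$$\|\rho^{-1}w\cdot\nabla\rho\|\le2\|\xi\|, \tag{3.2}$$

$$\int|v|^2d\mathcal M\le C\|v\|_1^2\quad(v\in\mathbf H^1),\qquad\int\rho^{-1}|v|^2d\mathcal M\le\|\nabla v\|^2\quad(v\in\mathbf H^1_0), \tag{3.3}$$

$$\int e^{-\rho/\delta}|w|^2d\mathcal M\le C\delta\|\xi\|^2. \tag{3.4}$$

*Proof.* The trace, Poincaré and extension constants of $\Omega$ depend only on $r_0,R_0$. The first part of (3.3) follows from (3.1).

*Step 1: Normal segments.* The cell $D_i$ is the union of the segments $\{b+s\mathbf m_i:0<s<L(b)\}$, where $b$ ranges over the interior of $\Gamma_i$. Their endpoints lie on the interfaces, where $db=|\mathbf m_i\cdot\mathbf e|\,dS=\frac12d\mathcal M$. If $\varphi(0)=0$, then
$$\int_0^L\frac{|\varphi|^2}{s^2}\,ds\le4\int_0^L|\varphi'|^2ds,\qquad\frac{|\varphi(L)|^2}{L}\le\int_0^L|\varphi'|^2ds.$$
Apply these to $v\in\mathbf H^1_0$ and to $w\cdot\mathbf m_i$, which vanishes on $\Gamma_i$. This gives (3.2), the second part of (3.3), and

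$$\int\rho^{-1}\big((w\cdot\mathbf m_i)^2+(w\cdot\mathbf m_j)^2\big)d\mathcal M\le2\|\xi\|^2. \tag{3.5}$$

*Step 2: Splitting of $w$.* Since $e^{-\rho/\delta}\le\delta/\rho$, the region $\{\rho\ge r_0/2\}$ contributes at most $C\delta\|\xi\|^2$ to (3.4), by (3.3).

At a point $x\in\Sigma_{ij}$ with $\rho(x)<r_0/2$, we have $-\mathbf m_i\cdot x=\ell_i(0)-\ell_i(x)>r_0/2$, and likewise for $j$. Hence

$$|\mathbf m_i+\mathbf m_j|\ge r_0/R_0. \tag{3.6}$$

We split $w$ along the orthogonal directions $\mathbf m_i+\mathbf m_j$, $\mathbf e$ and, if $d=3$, the unit vector $\mathbf t$ parallel to $\mathbf m_i\times\mathbf m_j$. The first component satisfies the required bound by (3.5) and (3.6).

*Step 3: The component along $\mathbf e$.* Put $\zeta(\rho)=1-e^{-\rho/\delta}$ and $w_\rho=w\cdot\nabla\rho$. For smooth gradients,
$$|\nabla w|^2-(\operatorname{div}w)^2=\operatorname{div}\big((w\cdot\nabla)w-w\operatorname{div}w\big).$$
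Multiply by $\zeta$ and integrate by parts over $\Omega$. In each cell, use
$$\zeta'\,\nabla\rho\cdot(w\cdot\nabla)w=\operatorname{div}(\zeta'w_\rho w)-\zeta''w_\rho^2-\zeta'w_\rho\operatorname{div}w.$$
The resulting identity extends by density to gradients of $H^2$ functions. For $w=w_\xi$ the term on $\Gamma$ vanishes, and we obtain
$$\int\zeta'(w\cdot\mathbf e)^2d\mathcal M=\int_\Omega\Big(\zeta\,(\xi^2-|\nabla w|^2)+\zeta''w_\rho^2+2\zeta'w_\rho\xi\Big)dx\le5\|\xi\|^2.$$
The last inequality uses $0\le\zeta\le1$, $\zeta''\le0$, $0\le\zeta'\le1/\rho$ and (3.2). Since $\zeta'=\delta^{-1}e^{-\rho/\delta}$, this is the required bound.

*Step 4: The component along $\mathbf t$.* Let $\theta$ be the angle between $\mathbf m_i$ and $\mathbf m_j$. On $\Sigma_{ij}$, the density of $\mathcal M$ is $2\sin(\theta/2)$, and the tangential gradient of $\rho$ has length $\cos(\theta/2)$. For almost every $s$, the nonempty segments $\Sigma_{ij}\cap\{\rho=s\}$ are edges of the convex polyhedron $\{\rho>s\}$.

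By (3.6), $\tan(\theta/2)\le C\theta$ when $\rho<r_0/2$. The coarea formula and Lemma 3.1 give, for $\psi\in C_c^\infty(\mathbb R^3)$,
$$\int_{\{\rho<r_0/2\}}e^{-\rho/\delta}|\mathbf t\cdot\nabla\psi|^2d\mathcal M=\int_0^{r_0/2}e^{-s/\delta}\sum_e2\tan\frac{\theta_e}2\int_e|\mathbf t\cdot\nabla\psi|^2d\ell\,ds\le C\delta\int_{\mathbb R^3}|\nabla^2\psi|^2dx.$$
By density this applies to an $H^2$ extension of $\psi_\xi$, which completes the proof of (3.4). ∎

### 3.3. General convex domains.

Let $\kappa\in\mathbb C$ with $|\kappa|\ge1$ and $|\arg\kappa|\le\pi/4$. Put $\delta=1/|\kappa|$ and $E=e^{-\kappa\rho}$. Then

$$|E|\le e^{-\rho/2\delta},\qquad|E|+|\kappa|\rho|E|\le C\omega_\delta. \tag{3.7}$$

For $w=w_\xi$ and $v\in\mathbf H^1(\Omega)$, define
$$\Lambda(v)=\int_\Omega\partial_\rho(E\,v\cdot w)\,dx+\int_\Gamma v\cdot w\,dS,\qquad\mathcal D(v)=\kappa(Ev,w)-\int_\Gamma v\cdot w\,dS.$$

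**PROPOSITION 3.3.** *On every bounded convex domain, (3.2) holds, and*

$$|\Lambda(v)|\le C\delta\|\nabla v\|\|\xi\|\qquad\forall v\in\mathbf H_0^1(\Omega), \tag{3.8}$$

$$|\Lambda(v)|+|\mathcal D(v)|\le C\delta^{1/2}\|v\|_1\|\xi\|\qquad\forall v\in\mathbf H^1(\Omega). \tag{3.9}$$

*Proof.* On a polygon or polyhedron, $\Lambda(v)=\int E\,v\cdot w\,d\mathcal M$ by (3.1). The bounds on $\Lambda$ follow from the Cauchy–Schwarz inequality, (3.3) and (3.4), with $|E|\le2\delta/\rho$ for (3.8) and $|E|\le1$ for (3.9).

In general, let $\Omega_m\supset\Omega$ be convex polygons or polyhedra that decrease to $\Omega$. Extend $\xi$ by zero, solve the Neumann problem on $\Omega_m$, and extend the solutions to a bounded sequence in $H^2(\mathbb R^d)$ with supports in a fixed ball. Along a subsequence, their gradients $w_m$ converge weakly in $\mathbf H^1$ and strongly in $\mathbf L^2$. By the weak formulation, the limit is an extension of $w$.

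The distance functions $\rho_m$ are concave and converge uniformly on $\Omega$, so $\nabla\rho_m\to\nabla\rho$ almost everywhere and boundedly. Hence (3.2) passes to the limit by Fatou's lemma. For smooth $v$, the volume integrals in $\Lambda$ converge as well. So do the boundary integrals, by the first inequality in (2.1), applied uniformly on $\Omega_m$, and the weak continuity of the surface measures of convex bodies [18, Chapter 4]. The bounds on $\Lambda$ follow by density.

Finally,
$$\mathcal D(v)=\int_\Omega E\,\partial_\rho(v\cdot w)\,dx-\Lambda(v).$$
The integral is at most $C(\|\nabla v\|\|\omega_\delta w\|+\|\omega_\delta v\|\|\nabla w\|)$, and (2.1) applies. ∎

## 4. Characterization of the pressure.

### 4.1. Two auxiliary estimates.

Let $\lambda=1+i\eta$ with $\eta\in\mathbb R$, let $\kappa=\sqrt\lambda$, and define $\delta$ and $E$ as in Section 3.3. Put $G=\lambda u-y_0\in\mathbf W(\Omega)$.

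For $v\in\mathbf X$ and $\varepsilon>0$, we use the solenoidal boundary corrector
$$R_\varepsilon v=e^{-\rho/\varepsilon}v-\mathcal B\operatorname{div}(e^{-\rho/\varepsilon}v).$$
Then $R_\varepsilon v\in\mathbf W(\Omega)\cap\mathbf H^1(\Omega)$ and $v-R_\varepsilon v\in\mathbf H^1_0(\Omega)$. By (2.4),

$$\|R_\varepsilon v\|+\varepsilon\|\nabla R_\varepsilon v\|\le C\big(\|\omega_\varepsilon v\|+\varepsilon\|\nabla v\|\big). \tag{4.1}$$

Define
$$\|G\|_*=\sup\big\{|(G,v)|:\ v\in\mathbf W(\Omega)\cap\mathbf H^1(\Omega),\ \ \delta^{-1}\|v\|+\|\nabla v\|\le1\big\},$$
$$\Theta(\lambda)=\|\nabla u\|+\|\hat f\|_{-1}+\|G\|_*.$$

**LEMMA 4.1.** *We have*
$$\int_{\mathbb R}\Theta(1+i\eta)^2d\eta\le C\big(\|y_0\|^2+\|f\|^2_{L^2[0,T;\mathbf H^{-1}(\Omega)]}\big).$$

*Proof.* The first two terms of $\Theta$ are controlled by the energy estimate and Plancherel's theorem. Write $G=G_0+G_1$, where
$$G_0=-A(\lambda+A)^{-1}y_0,\qquad G_1=\lambda(\lambda+A)^{-1}\hat f.$$
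The spectral theorem gives $\|G_1\|_*\le\delta\|G_1\|\le C\|\hat f\|_{-1}$.

For $G_0$ we need a weak form of the known description of the fractional powers of $A$ (cf. [16]), which we prove directly. Let $v$ be admissible in the definition of $\|\cdot\|_*$. By (2.1), $\|v\|_\Gamma\le C\delta^{1/2}$, and so $\|\omega_\varepsilon v\|\le C(\varepsilon\delta)^{1/2}$ for $\varepsilon\le\delta$. Since $v-R_\varepsilon v\in\mathbf V(\Omega)$, (4.1) gives
$$\|\mathbf 1_{[\varepsilon^{-2},\infty)}(A)v\|\le\|R_\varepsilon v\|+\varepsilon\|\nabla(v-R_\varepsilon v)\|\le C(\varepsilon\delta)^{1/2}.$$
Taking $\varepsilon=2^{-j}\delta$ and summing over the dyadic parts of the spectrum, we find
$$\|A^{1/8}v\|^2\le\delta^{-1/2}\|v\|^2+C\sum_{j\ge0}(2^j/\delta)^{1/2}\,2^{-j}\delta^2\le C\delta^{3/2}.$$
Hence $\|G_0\|_*^2\le C|\lambda|^{-3/4}\|A^{-1/8}G_0\|^2$. For every $r>0$,
$$\int_{\mathbb R}\frac{|\lambda|^{-3/4}r^{7/4}}{|\lambda+r|^2}\,d\eta\le\int_{\mathbb R}\frac{|\eta|^{-3/4}r^{7/4}}{\eta^2+r^2}\,d\eta=C,$$
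with $C$ independent of $r$. Integrating against the spectral measure of $y_0$ completes the proof. ∎

The next lemma shows that the part of the pressure inside the boundary layer is always square integrable in time.

**LEMMA 4.2.** *We have $\|\omega_\delta\hat p\|\le C\Theta(\lambda)$.*

*Proof.* Let $\xi\in L_0^2(\Omega)$ and $w=w_\xi$. Take $z=w-R_\delta w$ in (2.5). Since $\operatorname{div}z=\xi$ and $(G,w)=0$, estimate (4.1) gives

$$|(\hat p,\xi)|\le C\Theta\,\big(\|\xi\|+\delta^{-1}\|\omega_\delta w\|\big). \tag{4.2}$$

Let $\varphi$ be real with $\|\varphi\|\le1$, and choose $\xi=\omega_\delta\varphi-c$, where $c$ is the mean of $\omega_\delta\varphi$. Then $\|\xi\|\le1$ and $|c|\le C\delta^{1/2}$. Moreover,
$$\|w\|^2=-(\varphi,\omega_\delta\psi_\xi)\le C\delta^{1/2}\|w\|,$$
so $\|w\|\le C\delta^{1/2}$. Since $w\cdot\mathbf n=0$, the Rellich identity reads
$$\int_\Gamma(x\cdot\mathbf n)|w|^2dS=\int_\Omega\big((d-2)|w|^2-2(x\cdot w)\xi\big)dx.$$
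By convexity, $x\cdot\mathbf n\ge r_0$. Therefore $\|w\|_\Gamma^2\le C(\delta+\|\omega_\delta w\|)$.

Inserting this into the second inequality of (2.1) gives $\|\omega_\delta w\|^2\le C\delta(\delta+\|\omega_\delta w\|)$. Hence $\|\omega_\delta w\|\le C\delta$. As $\hat p$ is mean-free, (4.2) yields $|(\omega_\delta\hat p,\varphi)|\le C\Theta$. ∎

### 4.2. The decomposition.

Since $(1-E)w_\xi\in\mathbf H_0^1(\Omega)$, we can define $b(\lambda)\in L_0^2(\Omega)$ by
$$(b(\lambda),\xi)=-\langle y_0+\hat f(\lambda),(1-E)w_\xi\rangle\qquad\forall\xi\in L_0^2(\Omega).$$
Let $p_*$ be the distribution for which $e^{-t}p_*$ has Fourier transform $\eta\mapsto b(1+i\eta)$.

**THEOREM 4.3.** *Let $\Omega$ be bounded and convex, $\nu=1$, $g=0$, $y_0\in\mathbf W(\Omega)$ and $f\in L^2[0,T;\mathbf H^{-1}(\Omega)]$. Then*
$$\|p-p_*\|_{L^2L^2}\le C\big(\|y_0\|+\|f\|_{L^2[0,T;\mathbf H^{-1}(\Omega)]}\big).$$
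*In particular, (H) holds if and only if $p_*\in L^2L^2$.*

*Proof.* Let $w=w_\xi$, and take $z=(1-E)w$ in (2.5). First,
$$\operatorname{div}z-\xi=-E\xi+\kappa E\,w\cdot\nabla\rho.$$
By (3.7), (3.2) and Lemma 4.2,
$$|(\hat p,\operatorname{div}z-\xi)|\le C\|\omega_\delta\hat p\|\big(\|\xi\|+\|\rho^{-1}w\cdot\nabla\rho\|\big)\le C\Theta\|\xi\|.$$

Next, $(u,w)=0$ and $\lambda=\kappa^2$. Therefore
$$\begin{aligned}\lambda(u,z)+(\nabla u,\nabla z)&=-\kappa^2(Eu,w)+\kappa(E\partial_\rho u,w)+((1-E)\nabla u,\nabla w)\\&=\kappa\Lambda(u)-\kappa(Eu,\partial_\rho w)+((1-E)\nabla u,\nabla w).\end{aligned}$$
Each term in the last line is bounded by $C\|\nabla u\|\|\xi\|$. For the first we use (3.8). For the second we use $|\kappa E|\le C/\rho$ and Hardy's inequality. The third is immediate.

The remaining terms in (2.5) equal $(b(\lambda),\xi)$. Thus $\|\hat p-b\|\le C\Theta$, and the result follows from Lemma 4.1 and Plancherel's theorem. ∎

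**THEOREM 4.4.** *Let $\Omega$ be bounded and convex, $y_0\in\mathbf W(\Omega)$, and $f,g\in L^2L^2$. Then*

$$\|p-p_0\|_{L^2L^2}+\|t^{1/4}p\|_{L^2L^2}\le C\big(\|y_0\|+\|f+g\|_{L^2L^2}\big). \tag{4.3}$$

*Hypothesis (H) holds if and only if (1.4) holds. Moreover, $p\in L^q[0,T;L_0^2(\Omega)]$ for all $1\le q<4/3$.*

*Proof.* For $v\in\mathbf L^2(\Omega)$, (2.3) and (2.1) give

$$\|\mathcal N(K(t)v)\|\le Ct^{1/4}\big\|\omega_{\sqrt t}^{-1}K(t)v\big\|\le Ct^{-3/4}\|v\|. \tag{4.4}$$

The Laplace transform of $K$ is $E$. By (4.4), the transform of $p_0$ converges absolutely and equals $-\mathcal N(Ey_0)$. Since $\mathcal Ny_0=0$,
$$b=\hat p_0+\mathcal N\big((1-E)\hat f\big).$$
The last term is bounded by $C\|\hat f\|$, so Theorem 4.3 gives the estimate for $p-p_0$. The substitution $s^2=4\nu t$ shows that $p_0\in L^2L^2$ is equivalent to (1.4).

By scaling, at each point of $\Omega$,

$$\int_0^\infty t^\beta\,\omega_{\sqrt t}^{-2}K(t)^2dt=c_\beta\,\rho^{2\beta-2},\qquad0\le\beta\le1. \tag{4.5}$$

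Combining (4.4) with the cases $\beta=1$ and $\beta=1/2$, we obtain

$$\|t^{1/4}\mathcal N(Kv)\|_{L^2L^2}\le C\|v\|,\qquad\|\mathcal N(Kv)\|_{L^2L^2}\le C\|\rho^{-1/2}v\|. \tag{4.6}$$

The first bound completes (4.3). The last assertion follows from Hölder's inequality. ∎

### 4.3. Initial data with a slip velocity.

When the datum has a trace, the singular part of the pressure has a fixed spatial profile. We write $\nabla_\Gamma$ for the tangential gradient.

**THEOREM 4.5.** *In the setting of Theorem 4.4, suppose that $y_0=v_1+v_2$, where $v_1\in\mathbf H^s(\Omega)$ for some $s>1/2$ and $\rho^{-1/2}v_2\in\mathbf L^2(\Omega)$. Put $\gamma=v_1|_\Gamma$, and define $p_\Gamma\in L_0^2(\Omega)$ by $(p_\Gamma,\xi)=\int_\Gamma\gamma\cdot w_\xi\,dS$. Then*
$$p-\sqrt{\frac{\nu}{\pi t}}\;p_\Gamma\in L^2L^2.$$
*Hypothesis (H) holds if and only if*

$$\int_\Gamma\gamma\cdot\nabla_\Gamma\chi\,dS=0\qquad\forall\chi\in C^\infty(\mathbb R^d). \tag{4.7}$$

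*Proof.* By (4.6), the contribution of $v_2$ to $p_0$ belongs to $L^2L^2$. We may assume that $s\le1$. Fix $s'\in(1/2,s)$.

Mollifying an extension of $v_1$ at scale $\delta$ gives a field $v$ with
$$\|v\|_1\le C\delta^{s-1},\qquad\|v_1-v\|\le C\delta^s,\qquad\|v_1-v\|_\Gamma\le C\|v_1-v\|_{s'}\le C\delta^{s-s'}.$$
Here the constants depend on $v_1$. We bound $\mathcal D(v)$ by (3.9), and $\mathcal D(v_1-v)$ directly from its definition and (2.1). This gives
$$|\mathcal D(v_1)|\le C\big(\delta^{s-1/2}+\delta^{s-s'}\big)\|\xi\|.$$
Consequently,
$$\|\mathcal N(Ev_1)+\kappa^{-1}p_\Gamma\|\le C|\lambda|^{-(1+s-s')/2},$$
which is square integrable in $\eta$. Since $\kappa^{-1}$ is the transform of $(\pi t)^{-1/2}$, the first assertion follows. In particular, (H) is equivalent to $p_\Gamma=0$.

On $\Gamma$ we have $w_\xi=\nabla_\Gamma\psi_\xi$. Smooth functions are dense in $H^2(\Omega)$, so (4.7) implies $p_\Gamma=0$.

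Conversely, let $\chi$ be smooth and $0<\varepsilon\le1$. Solve $\psi^\varepsilon-\varepsilon^2\Delta\psi^\varepsilon=\chi$ with $\partial_{\mathbf n}\psi^\varepsilon=0$. Put $r=\psi^\varepsilon-\chi$ and $Y^2=\|r\|^2+\varepsilon^2\|\nabla r\|^2$. By (2.1),
$$Y^2=\varepsilon^2\Big((\Delta\chi,r)-\int_\Gamma r\,\partial_{\mathbf n}\chi\,dS\Big)\le C\varepsilon^{3/2}Y.$$
Thus $\|r\|\le C\varepsilon^{3/2}$ and $\|\nabla r\|\le C\varepsilon^{1/2}$. Since $\Delta\psi^\varepsilon=\varepsilon^{-2}r$, (2.2) gives $\|r\|_2\le C\varepsilon^{-1/2}$.

Using (2.1) again, we find $\|r\|_\Gamma\to0$ and $\|\nabla r\|_\Gamma\le C$. Hence $\nabla_\Gamma\psi^\varepsilon\rightharpoonup\nabla_\Gamma\chi$ in $\mathbf L^2(\Gamma)$. Each $\nabla\psi^\varepsilon$ is of the form $w_\xi$, so $p_\Gamma=0$ implies (4.7). ∎

**Remark 4.6.** (1) For $d=2$, condition (4.7) says that the tangential component of $\gamma$ is constant along $\Gamma$. On a convex polygon, a tangential field with nonzero constant speed jumps at the vertices, so it is not in $\mathbf H^{1/2}(\Gamma)$. Thus $y_0\in\mathbf W(\Omega)\cap\mathbf H^1(\Omega)$ satisfies (H) if and only if $y_0\in\mathbf V(\Omega)$. On the square $(0,2)^2$ used in [3], (H) fails for the analytic datum
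$$y_0=(\sin\pi x_1\cos\pi x_2,\ -\cos\pi x_1\sin\pi x_2).$$

(2) Vanishing at the wall is not necessary for (H), as the rigid rotation of a disc shows. It is not sufficient either. On the same square, take
$$y_0=\big(a(x_1)\Psi'(x_2),\,-a'(x_1)\Psi(x_2)\big),\qquad0\ne a\in C_c^\infty(0,2).$$
Here $\Psi\in C^1[0,2]$ is supported so close to $0$ that $\rho=x_2$ on the support of $y_0$. We require $\Psi(0)=0$ and $\Psi'(s)=|\log s|^{-\beta}$ near $0$, with $\beta>0$. This datum is continuous and vanishes on $\Gamma$.

For $\beta>1/2$, (H) holds by (4.6). With $\xi=a'(x_1)$ we have $w_\xi=(a,0)$, and for small $t$,
$$(p_0(t),\xi)=(K(t)y_0,w_\xi)\ge c\,t^{-1/2}|\log t|^{-\beta}.$$
Hence (H) fails for $\beta\le1/2$.

### 4.4. Sharpness.

**THEOREM 4.7.** *Let $\Omega$ be bounded and convex. There is a residual subset of $\mathbf W(\Omega)$ such that, for every $y_0$ in it and all $f,g\in L^2L^2$,*
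$$p\notin L^{4/3}[0,T;L_0^2(\Omega)].$$
*For these data (H) fails, and $t^\beta p\notin L^2L^2$ for every $\beta<1/4$.*

*Proof.* The end of the proof of Theorem 4.5, with $\chi=x_1$, provides a real $\xi$ such that $w=w_\xi$ has nonzero trace. By (3.9),
$$\kappa\int_\Omega e^{-\kappa\rho}|w|^2dx\to\|w\|_\Gamma^2\qquad\text{as }\kappa\to+\infty.$$
Karamata's Tauberian theorem [6, XIII.5] gives $\delta^{-1}\int_{\{\rho<\delta\}}|w|^2dx\to\|w\|^2_\Gamma$ as $\delta\to0$. Restricting the integral to $\{\sqrt t<\rho<2\sqrt t\}$, we deduce that for small $t$,

$$(K(t)w,K(t')w)\ge ct^{-3/2},\qquad t\le t'\le2t. \tag{4.8}$$

Put $q(t)=\mathcal N(K(t)w)$ and $\Xi=|\xi|+\rho^{-1}|w\cdot\nabla\rho|$. By (3.2), $\Xi\in L^2(\Omega)$. Since $|\operatorname{div}(K(t)w)|\le Ct^{-1}\omega_{\sqrt t}^2\,\Xi$, we have
$$\|\nabla q\|^2=-(\operatorname{div}(Kw),q)\le Ct^{-3/4}\|\omega_{\sqrt t}\Xi\|\|\nabla q\|.$$
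Dominated convergence gives $\|\nabla q(t)\|=o(t^{-3/4})$.

Let $Z(t)=K(t)w-\nabla q(t)\in\mathbf W(\Omega)$. Then $(p_0(t),\xi)=(y_0,Z(t))$ and $\|Z(t)\|\le Ct^{-3/4}$. Also, (4.8) holds with $Z$ in place of $Kw$ for $t\le t_0$, with some $t_0\in(0,T)$.

Put $t_j=2^{-j}t_0$, and consider
$$y_0=\sum_{j=1}^n\pm\,t_j^{3/4}Z(t_j).$$
The average of $\|y_0\|^{4/3}$ over all choices of signs is at most $Cn^{2/3}$. For $t\in(t_j,2t_j)$, convexity shows that the average of $|(y_0,Z(t))|^{4/3}$ is at least
$$|t_j^{3/4}(Z(t_j),Z(t))|^{4/3}\ge c/t_j.$$
The average of $\int_0^T|(y_0,Z(t))|^{4/3}dt$ is therefore at least $cn$.

It follows that $y_0\mapsto\|(y_0,Z(\cdot))\|_{L^{4/3}(0,T)}$ is unbounded on the unit ball of $\mathbf W(\Omega)$. Its sublevel sets are closed, convex and symmetric, so they have empty interior. Hence it is infinite on a residual set. Theorem 4.4 and Hölder's inequality complete the proof. ∎

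**PROPOSITION 4.8.** *Let $\Omega$ be a Lipschitz polygon with a reentrant corner, and let $f=g=0$. Then $p-p_0\notin L^2L^2$ for some $y_0\in\mathbf W(\Omega)$.*

*Proof.* In polar coordinates at the corner, $\Omega$ is locally the sector $0<\theta<\pi/\beta$, with $1/2<\beta<1$. Let $\psi$ be $r^\beta\cos\beta\theta$ times a radial cut-off, and put $w=\nabla\psi$ and $\xi=\Delta\psi\in L_0^2(\Omega)$. Then $(p_0(t),\xi)=(K(t)y_0,w)$. This function is integrable in time, because $\int_0^\infty K\,dt=1$.

Suppose that the assertion is false. By the closed graph theorem, $\|(p-p_0,\xi)\|_{L^2(0,T)}\le C\|y_0\|$. For $t\ge T$, both $\|p(t)\|$ and $\|p_0(t)\|$ are at most $C\|y_0\|$, the former by the smoothing property of $e^{-tA}$. For real $\lambda=\delta^{-2}\ge1$ we obtain

$$|(\hat p(\lambda),\xi)-(e^{-\rho/\delta}y_0,w)|\le C\delta\|y_0\|. \tag{4.9}$$

Let $U$ be smooth, solenoidal and compactly supported in the open first quadrant. Near the corner, $\rho=x_2$ in this quadrant. For small $\delta$, put $u=U(\cdot/\delta)$ and $y_0=\lambda u-\Delta u$. Then $\hat p(\lambda)=0$, and $\delta\|y_0\|$ is independent of $\delta$. Since $w$ is harmonic on the support of $u$,
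$$(e^{-\rho/\delta}y_0,w)=2\delta^{-1}(u,e^{-x_2/\delta}\partial_2w)=2\delta^{\beta-1}\int e^{-x_2}\,U\cdot\nabla\partial_2(r^\beta\cos\beta\theta)\,dx.$$
The field $e^{-x_2}\nabla\partial_2(r^\beta\cos\beta\theta)$ has nonzero curl, so $U$ can be chosen to make the last integral nonzero. This contradicts (4.9) as $\delta\to0$. ∎

## 5. Symmetric error estimates for all rough initial data.

### 5.1. The discrete optimal control problem.

Let $\Omega$ again be convex. Let $\mathbf Y_h\subset\mathbf H_0^1(\Omega)$ and $Q_h\subset L_0^2(\Omega)$ be finite dimensional, $0<h\le1$, and let $\Pi_h$ be the $L^2$ projection onto $Q_h$. We assume that

$$\|\nabla v\|\le Ch^{-1}\|v\|\quad(v\in\mathbf Y_h),\qquad\|q-\Pi_hq\|\le Ch\|q\|_1\quad(q\in H^1\cap L_0^2). \tag{5.1}$$

These conditions hold for the usual elements on quasi-uniform meshes. Put
$$\mathbf U_h=\{v\in\mathbf Y_h:(q,\operatorname{div}v)=0\ \ \forall q\in Q_h\}.$$

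For an arbitrary partition $0=t^0<\dots<t^N=T$, let $\mathcal U_h$ consist of the $\mathbf U_h$-valued polynomials of degree at most $k$ on each $I_n=(t^{n-1},t^n]$. Write $v^n$ and $v_+^n$ for the left and right limits at $t^n$, with $v_+^N=0$, and put
$$B(y,v)=\sum_{n=1}^N\Big(\int_{I_n}\big(-(y,v_t)+\nu(\nabla y,\nabla v)\big)dt+(y^n,v^n-v_+^n)\Big).$$
The discrete state $y_h(g)\in\mathcal U_h$ is defined by
$$B(y_h(g),v)=(y_0,v_+^0)+\int_0^T(f+g,v)\,dt\qquad\forall v\in\mathcal U_h.$$

Let $\mathcal A_{ad}\subset L^2L^2$ be nonempty, closed and convex. Let $\bar g$ minimize (1.1) over $\mathcal A_{ad}$. Denote its state and pressure by $(\bar y,\bar p)$, and its adjoint state and pressure by $(\bar\mu,\bar\phi)$. The latter solve the backward Stokes system with force $\bar y-y_d$ and $\bar\mu(T)=0$.

Let $\bar g_h$ minimize $J(y_h(g),g)$ over $\mathcal A_{ad}$. Put $\bar y_h=y_h(\bar g_h)$, and define $\bar\mu_h\in\mathcal U_h$ by
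$$B(v,\bar\mu_h)=\int_0^T(\bar y_h-y_d,v)\,dt\qquad\forall v\in\mathcal U_h.$$
This covers both the unconstrained and the box-constrained schemes of [3].

The standard projection $P_h^{loc}y\in\mathcal U_h$ is defined by two conditions. The error $y-P_h^{loc}y$ is orthogonal to $\mathbf U_h$ at each $t^n$, $n\ge1$. It is also orthogonal on each $I_n$ to the $\mathbf U_h$-valued polynomials of degree less than $k$. Put $e_p=\bar y-P_h^{loc}\bar y$, and define $r_p$ from $\bar\mu$ by the time-reversed projection. Finally, let
$$\|v\|_{W(0,T)}=\|v\|_{L^\infty[0,T;\mathbf L^2(\Omega)]}+\|\nabla v\|_{L^2L^2},\qquad\sigma_h(t)=\min(1,t/h^2)^{1/4}.$$

### 5.2. The estimate.

**THEOREM 5.1.** *Let $\Omega$ be bounded and convex, $y_0\in\mathbf W(\Omega)$ and $f,y_d\in L^2L^2$, and assume (5.1). Then*
$$\|\bar y-\bar y_h\|_{W(0,T)}+\|\bar\mu-\bar\mu_h\|_{W(0,T)}\le C\Big(1+\frac1\alpha\Big)\Big(\|e_p\|_{W(0,T)}+\|r_p\|_{W(0,T)}+\mathcal E_h+\|\bar\phi-\Pi_h\bar\phi\|_{L^2L^2}\Big),$$
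*where $\mathcal E_h=\|\sigma_h(\bar p-\Pi_h\bar p)\|_{L^2L^2}$. The constant may depend on $k$, but not on $h$, $\alpha$ or the time partition. Moreover, $\bar\phi\in L^2L^2$, and*

$$\mathcal E_h\le C\|\omega_hy_0\|+\|(I-\Pi_h)(\bar p-p_0)\|_{L^2L^2}. \tag{5.2}$$

*In particular, $\mathcal E_h\le C(\|y_0\|+\|f+\bar g\|_{L^2L^2})$, and $\mathcal E_h\to0$ as $h\to0$.*

*Proof. Step 1: Stability.* Suppose that $e\in\mathcal U_h$ satisfies $|B(e,v)|\le L\|v\|_{W(0,T)}$ for all $v\in\mathcal U_h$. Testing with $e\mathbf 1_{(0,t^n]}$ gives
$$\tfrac12\|e^n\|^2+\int_0^{t^n}\|\nabla e\|^2dt\le L\|e\|_{W(0,T)}.$$
Testing with $(t-t^{n-1})e_t\mathbf 1_{I_n}$, as in [22], and using inverse estimates in time, we get
$$\int_{I_n}(t-t^{n-1})\|e_t\|^2dt\le CL\|e\|_{W(0,T)}.$$
For polynomials of degree $k$, this integral and $\|e^n\|^2$ together control $\sup_{I_n}\|e\|^2$. Hence $\|e\|_{W(0,T)}\le CL$.

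*Step 2: The uncoupled equations.* Put $\tilde y_h=y_h(\bar g)$. By Theorem 4.4, $\bar p\in L^1[0,T;L_0^2(\Omega)]$. Thus $\bar y_t\in L^1[0,T;\mathbf H^{-1}(\Omega)]$, and (1.2) may be tested with any $v\in\mathcal U_h$. This gives
$$B(P_h^{loc}\bar y-\tilde y_h,v)=\int_0^T\big(-(\nabla e_p,\nabla v)+(\bar p-\Pi_h\bar p,\operatorname{div}v)\big)dt.$$
By (5.1),
$$\|\sigma_h^{-1}\nabla v\|^2_{L^2L^2}\le\|\nabla v\|_{L^2L^2}^2+Ch^{-2}\sup_t\|v\|^2\int_0^{h^2}ht^{-1/2}dt\le C\|v\|^2_{W(0,T)}.$$
Step 1 now yields
$$\|\bar y-\tilde y_h\|_{W(0,T)}\le C\big(\|e_p\|_{W(0,T)}+\mathcal E_h\big).$$

Let $\tilde\mu_h$ be the discrete adjoint state with force $\bar y-y_d$. Theorem 4.4, applied backwards in time with zero data at $T$, shows that $\bar\phi\in L^2L^2$. The same argument then gives
$$\|\bar\mu-\tilde\mu_h\|_{W(0,T)}\le C\big(\|r_p\|_{W(0,T)}+\|\bar\phi-\Pi_h\bar\phi\|_{L^2L^2}\big).$$

*Step 3: The coupling.* In this step, unlabelled norms and products are those of $L^2L^2$. Following [11], we add the continuous and discrete optimality conditions and obtain
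$$\alpha\|\bar g-\bar g_h\|^2\le(\bar\mu_h-\bar\mu,\bar g-\bar g_h)=(\tilde\mu_h-\bar\mu,\bar g-\bar g_h)+(\bar y_h-\bar y,\tilde y_h-\bar y_h).$$
Young's inequality gives
$$\alpha\|\bar g-\bar g_h\|^2+\|\bar y-\bar y_h\|^2\le\alpha^{-1}\|\bar\mu-\tilde\mu_h\|^2+\|\bar y-\tilde y_h\|^2.$$
By Step 1, $\|\bar y_h-\tilde y_h\|_{W(0,T)}\le C\|\bar g-\bar g_h\|$ and $\|\bar\mu_h-\tilde\mu_h\|_{W(0,T)}\le C\|\bar y-\bar y_h\|$. Together with Step 2, this proves the error estimate.

*Step 4: The pressure term.* Let $\xi\in L_0^2(\Omega)$ be orthogonal to $Q_h$, with $\|\xi\|=1$. Then
$$\|w_\xi\|^2=-(\xi,\psi_\xi-\Pi_h\psi_\xi)\le Ch\|w_\xi\|.$$
Hence $\|w_\xi\|\le Ch$ and $\|w_\xi\|_\Gamma\le Ch^{1/2}$. By (2.1), $\|\omega_\delta w_\xi\|^2\le C\min(h^2,\delta h)$. Taking $\delta=\sqrt t$ and using (2.3), we find
$$\sigma_h(t)^2\|(I-\Pi_h)p_0(t)\|^2\le C\min(h^2,t)\,\big\|\omega_{\sqrt t}^{-1}K(t)y_0\big\|^2.$$
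By (4.5) with $\beta=0$ and $\beta=1$, the time integral of the right side is at most
$$C\int_\Omega\min(1,h^2/\rho^2)|y_0|^2dx\le C\|\omega_hy_0\|^2.$$
This proves (5.2). The remaining assertions follow from (4.3), (5.1) and dominated convergence. ∎

**Remark 5.2.** Since $\sigma_h\le1$, the term $\mathcal E_h$ is at most the pressure term of [3] whenever (H) holds. When (H) fails, (5.2) bounds the cost of the singular part by the norm of $y_0$ weighted towards a layer of width $h$ at the wall. Theorem 5.1 is restricted to square integrable forces, and it makes no assertion about the discrete pressure.

## REFERENCES

[1] E. Baer and D. Jerison, Optimal function spaces for continuity of the Hessian determinant as a distribution, *J. Funct. Anal.*, **269** (2015), pp. 1482-1514.

[2] N. Behringer, D. Leykekhman and B. Vexler, Fully discrete best approximation type estimates in $L^\infty(I;L^2(\Omega)^d)$ for finite element discretizations of the transient Stokes equations, arXiv:2107.11051.

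[3] K. Chrysafinos and E. N. Karatzas, Symmetric error estimates for discontinuous Galerkin time-stepping schemes for optimal control problems constrained to evolutionary Stokes equations, *Comput. Optim. Appl.*, **60** (2015), pp. 719-751.

[4] K. Chrysafinos and N. J. Walkington, Discontinuous Galerkin approximations of the Stokes and Navier-Stokes equations, *Math. Comp.*, **79** (2010), pp. 2135-2167.

[5] M. Costabel and A. McIntosh, On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains, *Math. Z.*, **265** (2010), pp. 297-320.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley, New York, 1971.

[7] G.-M. Gie, Asymptotic expansion of the Stokes solutions at small viscosity: the case of non-compatible initial data, *Commun. Math. Sci.*, **12** (2014), pp. 383-400.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

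[9] C. E. Gutiérrez, *The Monge-Ampère Equation*, Birkhäuser, Boston, 2001.

[10] J. G. Heywood and O. D. Walsh, A counter-example concerning the pressure in the Navier-Stokes equations, as $t\to0^+$, *Pacific J. Math.*, **164** (1994), pp. 351-359.

[11] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.*, **30** (2005), pp. 45-61.

[12] H. Koch and V. A. Solonnikov, $L_p$-estimates for a solution to the nonstationary Stokes equations, *J. Math. Sci.*, **106** (2001), pp. 3042-3072.

[13] D. Lafarge, A. Bouchendouka and Z. E. A. Fellah, Boundary layers, displacement flow, and the high-frequency response of porous media: beyond the viscous and thermal characteristic lengths, order by order, arXiv:2611.06354.

[14] D. Leykekhman and B. Vexler, $L^2(I;H^1(\Omega))$ and $L^2(I;L^2(\Omega))$ best approximation type error estimates for Galerkin solutions of transient Stokes problems, arXiv:2304.13839.

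[15] Y. Maekawa, H. Miura and C. Prange, Local energy weak solutions for the Navier-Stokes equations in the half-space, arXiv:1711.04486.

[16] M. Mitrea and S. Monniaux, The regularity of the Stokes operator and the Fujita-Kato approach to the Navier-Stokes initial value problem in Lipschitz domains, *J. Funct. Anal.*, **254** (2008), pp. 1522-1574.

[17] A. Noll and J. Saal, $H^\infty$-calculus for the Stokes operator on $L_q$-spaces, *Math. Z.*, **244** (2003), pp. 651-688.

[18] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[19] J. Simon, On the existence of the pressure for solutions of the variational Navier-Stokes equations, *J. Math. Fluid Mech.*, **1** (1999), pp. 225-234.

[20] H. Sohr and W. von Wahl, On the regularity of the pressure of weak solutions of Navier-Stokes equations, *Arch. Math.*, **46** (1986), pp. 428-439.

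[21] R. Temam, *Navier-Stokes Equations*, AMS Chelsea, Providence, RI, 2001.

[22] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, Springer, Berlin, 1997.

[23] P. Tolksdorf, The Stokes resolvent problem: optimal pressure estimates and remarks on resolvent estimates in convex domains, *Calc. Var. Partial Differential Equations*, **59** (2020), article 154.
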